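\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Rec}{Rec}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Treewidth Dichotomy for Explaining Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric explainers for Graph Neural Networks (GNNs) decide each part of an explanation from a small part of the input. Factorized explainers add a global gate that chooses among several such experts. We determine the bounded-degree graphs on which this design can explain every GNN. If the treewidth is $o(n)$, a constant number of experts with receptive fields of size $o(n)$ is near-optimal. If the treewidth is linear, one slightly noisy bit per node makes this impossible. A single monotone GNN of constant depth has, on every such graph, an explanation that Gaussian elimination finds. Yet $k$ experts with fields of size $t$ cannot come within a prescribed constant factor of its size unless $t\log(2k)=\Omega(n)$, even if they know the graph. For the Erd\H{o}s--R\'enyi graph $\mathbb{G}(n,c/n)$ no feature noise is needed, and the threshold is exactly $c=1$. Up to it, constant radius suffices. Above it, radius $(1-o(1))\log_c n$ does not. In particular, local algorithms are suboptimal for some local optimization problem at every average degree greater than one.
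\end{abstract}

\section{Introduction}

Graph neural networks classify a graph by passing messages along its edges for a few rounds and pooling the resulting node embeddings. A post-hoc explainer looks for a small part of the input on which the network makes the same prediction. GNNExplainer~\cite{ying} solves this optimization problem separately for each instance. PGExplainer~\cite{luo} is faster, because it scores each edge with a learned function of nearby embeddings.

Huang, Shirani and Luo~\cite{huang} showed that this locality has a price. When the label indicates the presence of one of several motifs planted in an Erd\H{o}s--R\'enyi graph, a local explainer cannot coordinate which motif to report. Their remedy, the K-FactExplainer, combines $k$ local experts through a gate that sees the whole graph. For their task, one expert per motif is enough.

This leaves two questions open. First, their analysis concerns one classifier, whereas an explainer must serve whatever network it is given. Does factorization repair locality for every GNN? Second, the background graph plays no role in their obstruction. Which property of the graph decides whether local explanation is possible? The theory of local algorithms supplies obstructions on particular ensembles, such as random graphs of large degree~\cite{gs,rv}. These do not apply to an arbitrary given graph, or to random graphs just above the critical density.

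We answer both questions. Our results are the following.
\begin{itemize}
\item On bounded-degree graphs, factorized explainers with sublinear receptive fields and a constant number of experts are near-optimal for all GNNs if and only if the treewidth is sublinear (Corollary~\ref{cor:dich}).
\item The lower bound holds on \emph{every} sparse graph of linear treewidth, under arbitrarily weak feature noise and for any constant approximation factor. It allows experts that know the graph and read a small constant fraction of its features for each decision (Theorem~\ref{th:lower}).
\item On $\mathbb{G}(n,c/n)$, universal local explainability is lost exactly when the giant component appears (Theorem~\ref{th:er}). The same threshold governs local algorithms in general (Corollary~\ref{cor:local}).
\end{itemize}

\section{Preliminary}

\subsection{Notations and Problem Definition}

An input $G$ consists of a \emph{topology} $H=(V,E)$ with $n$ nodes and a feature vector of fixed dimension at each node. We write $\tw(H)$ for the treewidth, $\Ent$ for entropy and $I$ for mutual information. Logarithms are to base two unless indicated.

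As in~\cite{ying}, a \emph{mask} $G'\subseteq G$ keeps some edges and some feature entries. The other edges are deleted and the other entries become blank. The size $|G'|$ is the number of items kept. Remark~\ref{rem:edges} treats masks on edges alone.

A \emph{GNN} of depth $\ell$ runs $\ell$ rounds. In each round, a node computes a new state from its own state and the multiset of its neighbors' states. The final states are embeddings $\varphi_v\in[0,1]^p$, and the output is
\[
f(G)=\psi\Big(\frac1n\sum_{v\in V}\varphi_v\Big)\in[0,1],
\]
where the readout $\psi$ is Lipschitz. The network does not depend on $n$. It is \emph{monotone} if $f(G')\le f(G'')$ whenever $G'\subseteq G''\subseteq G$, for the inputs $G$ under consideration.

\begin{Problem}[\textbf{Explanation under a Budget}]
Given $f$, $G$ and $\gamma\ge0$, find a mask of size at most $\gamma$ that preserves the prediction as well as possible. A mask $G^*$ is \emph{$\varepsilon$-optimal} if
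\[
|G^*|\le\gamma+\varepsilon n
\quad\text{and}\quad
|f(G^*)-f(G)|\le\min_{|G'|\le\gamma}|f(G')-f(G)|+\varepsilon .
\]
\end{Problem}

\subsection{Factorized Explainers}

\begin{Definition}[\textbf{Factorized Explainer}]
Fix a topology $H$. An \emph{expert} assigns to each node $v$ a \emph{field} $F_v\subseteq V$. Node $v$ chooses which of its entries and incident edges to keep, as an arbitrary function of the features in $F_v$ and a shared random seed independent of the input. An edge is kept if both endpoints keep it. The expert has \emph{field size} $t\ge1$ if $\sum_v|F_v|\le tn$.

A \emph{$(k,t)$-explainer} consists of $k$ experts of field size $t$ and a \emph{gate}. The gate sees the whole input, the budget and the seed, and returns the mask $G^*$ of one expert.
\end{Definition}

Fields need not be balls. The fields and functions may depend on $H$ and may differ from node to node. Computation time is unrestricted.

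\begin{Remark}
Once the mixture weights of a K-FactExplainer are fixed, it is one expert whose fields are balls. A K-FactExplainer with $k_0$ weights of $B$ bits each is therefore covered with $k=2^{Bk_0}$.
\end{Remark}

\section{Treewidth Dichotomy for Explanation}

We begin with the graphs on which factorization succeeds.

\begin{Theorem}[\textbf{Sublinear Treewidth}]\label{th:upper}
For every $\Delta$, every GNN $f$ and every $\varepsilon>0$, there are constants $k$ and $C$ with the following property. If $H$ has maximum degree at most $\Delta$ and $t:=C(\tw(H)+1)\le n$, then some $(k,t)$-explainer is $\varepsilon$-optimal with probability at least $1-\varepsilon$, for all features and all budgets.
\end{Theorem}

For the converse we use very simple features.

\begin{Definition}[\textbf{Noisy Input}]
Let $0<\sigma\le1/2$. A \emph{$\sigma$-noisy input} on $H$ with $M$ \emph{channels} gives node $v$ the features $(\deg v,\,b_v,\,1,\dots,1)$, with $M$ trailing ones. The bits $b_v$ are independent and satisfy $\sigma\le\Pr(b_v=1)\le1-\sigma$.
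\end{Definition}

For example, $b$ may be any fixed labeling in which each bit is flipped with probability $\sigma$.

\begin{Theorem}[\textbf{Linear Treewidth}]\label{th:lower}
For all $d,\tau,\sigma,\rho>0$ there are $M$, $\delta>0$ and a monotone GNN $f$ with the following property. Let $H$ be any graph with at most $dn$ edges and $\tw(H)\ge\tau n$. Let $G$ be a $\sigma$-noisy input on $H$ with $M$ channels.
\begin{enumerate}
\item[a)] Always $f(G)=1$, and a mask $G'$ with $|G'|\le(d+3)n$ and $f(G')=1$ can be found in polynomial time.
\item[b)] The output $G^*$ of every $(k,t)$-explainer with $t\le\delta n$ satisfies
\[
\Pr\big(|G^*|\le\rho n\ \text{ and }\ f(G^*)>0\big)\le k\,e^{-\delta n/t}.
\]
\end{enumerate}
\end{Theorem}

Thus a constant number of experts needs fields of size $\Omega(n)$, and fields of constant size need $2^{\Omega(n)}$ experts. Both bounds are tight up to the implied constants. One expert can read all of $b$, and $2^n$ experts can each store the answer for one value of $b$. Since $f$ is monotone, the mask in a) is a sufficient reason for the prediction: restoring hidden items never changes the output.

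\begin{Corollary}[\textbf{Dichotomy}]\label{cor:dich}
Let $H_n$ be graphs of bounded degree on $n\to\infty$ nodes. Fix $\sigma$ and a distribution of $\sigma$-noisy bits on each $H_n$. The following are equivalent.
\begin{enumerate}
\item[i)] $\tw(H_n)=o(n)$.
\item[ii)] For every GNN and $\varepsilon>0$, there are $(O(1),o(n))$-explainers that, for large $n$, are $\varepsilon$-optimal with probability at least $1-\varepsilon$ for all features and budgets.
\item[iii)] For every $M$, every GNN, every $\varepsilon>0$ and all budgets $\gamma_n$, there are $(k,t)$-explainers with $t\log(2k)=o(n)$ that, for large $n$, are $\varepsilon$-optimal on the noisy input with probability at least $1/2$.
\end{enumerate}
\end{Corollary}

\begin{Remark}\label{rem:edges}
In~\cite{huang} only edges are masked. To obtain that format, replace channel $a$ of node $v$ by a pendant edge from $v$ to a new node labeled $a$. The treewidth is unchanged, and Theorem~\ref{th:lower} holds with rescaled constants.
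\end{Remark}

\begin{Remark}
The modified graph information bottleneck of~\cite{huang} minimizes $I(G;G^*)+\alpha\,\mathrm{CE}$ subject to $\E|G^*|\le\gamma$, where $\mathrm{CE}$ is the cross-entropy of the prediction on $G^*$. In Theorem~\ref{th:lower}, take the label to be $f(G)=1$, with $\rho\ge2(d+3)$ and $\gamma=\rho n/2$. The optimum is at most $n$. Every feasible $(k,t)$-explainer with $t\le\delta n$ and $ke^{-\delta n/t}<1/2$ has infinite cross-entropy, so no choice of $\alpha>0$ closes the gap.
\end{Remark}

All proofs are given in the Appendix. The next section describes the network behind Theorem~\ref{th:lower}.

\section{A Hard GNN for Factorized Explainers}

The network checks that the kept channels spell a codeword of an error-correcting code laid out on the graph, and that this codeword records the noise. We show that an expert which passes the first check must choose its symbols from short lists that do not depend on the noise. It then fails the second check.

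There are three difficulties. The graph need not be an expander, and the network cannot locate its expanding part. The network cannot order a node's neighbors, so the explainer is free to choose how the code is wired. Finally, the explainer may keep many candidate words at each node. Because of the last two freedoms, we use list recovery in place of minimum distance.

\subsection{Theoretical Analysis}

For a graph of maximum degree at most $\Delta$, let $P$ be the lazy walk that crosses each incident edge with probability $1/(2\Delta)$ and otherwise stays put. It is symmetric, with eigenvalues in $[0,1]$. For a matrix $Q$, write $Q(u,A)=\sum_{v\in A}Q(u,v)$.

\begin{Definition}[\textbf{Mixing Set}]
Let $Q$ be a symmetric stochastic matrix on $V$. A set $U\subseteq V$ is \emph{$\eta$-mixing} for $Q$ if
\begin{equation}\label{eq:mix}
\frac1{|U|}\sum_{u\in U}\Big|Q(u,A)-\frac{|A|}{|U|}\Big|\le\eta\qquad\text{for all }A\subseteq U.
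\end{equation}
\end{Definition}

The case $A=U$ says that the walk rarely leaves $U$.

\begin{Lemma}[\textbf{Treewidth Yields a Mixing Set}]\label{lem:mix}
For all $\Delta$ and $\mu,\eta>0$ there is $L_0$ with the following property. Every graph with maximum degree at most $\Delta$ and treewidth at least $2\mu n$ has a set of at least $\mu n$ nodes that is $\eta$-mixing for $P^L$, for some $1\le L\le L_0$.
\end{Lemma}

Next, let $\cC\subseteq(\F_2^m)^D$ be a code of length $D$ whose \emph{symbols} lie in $\F_2^m$. For $S\subseteq\cC$, let $\sym(S)$ be the set of symbols that occur in words of $S$. Fix $\zeta\in(0,1/4)$. For a set $\Gamma$ of symbols, let $\Rec(\Gamma)$ be the set of $z\in\cC$ with $z_i\in\Gamma$ for all but at most $\zeta D$ indices $i$. We call $\cC$ \emph{$(\zeta,K)$-recoverable} if
\[
|\Rec(\Gamma)|\le2^D|\Gamma|^{1/\zeta}\qquad\text{whenever }|\Gamma|\le K.
\]
The following is a variant of a result of Brakensiek, Chen, Dhar and Zhang~\cite{bcdz}.

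\begin{Lemma}[\textbf{Recoverable Codes}]\label{lem:code}
Fix $\zeta$, $D$ and $K$. For all large $m$, there is a $(\zeta,K)$-recoverable $\F_2$-linear code $\cC\subseteq(\F_2^m)^D$ of codimension at most $4\zeta Dm$.
\end{Lemma}

Random variables $(Y_u)_{u\in U}$ form a \emph{read-$s$ family} if they are functions of finitely many independent bits and each bit is read by at most $s$ of them.

\begin{Lemma}[\textbf{Decay of Information}]\label{lem:info}
Let $U$ be $\eta$-mixing for $Q$. If $(Y_u)_{u\in U}$ is a read-$\eta|U|$ family with $\Ent(Y_u)\le h$ for all $u$, then
\[
\sum_{u,v\in U}Q(u,v)\,I(Y_u;Y_v)\le23\,\eta h|U|.
\]
\end{Lemma}

When $DQ$ has integer entries, the \emph{partners} of $u$ form the multiset of size $D$ that contains each $v$ exactly $DQ(u,v)$ times. The next lemma is the main step.

\begin{Lemma}[\textbf{Rigidity}]\label{lem:rigid}
Fix $\zeta\in(0,1/4)$ and positive integers $T,D$. Put $\beta=\zeta^3/40$ and $\eta=\beta^2/(400T)$. There is $N=N(\zeta,T,D)$ for which the following holds.

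Let $U$ be $\eta$-mixing for $Q$, where $DQ$ has integer entries. Let $\cC$ be a $(\zeta,D^2TN)$-recoverable code of length $D$. Let $(Z_u)_{u\in U}$ be a read-$\eta|U|$ family of subsets of $\cC$ of size at most $T$, and let $B\subseteq U$ be a random set with $\E|B|\le\beta|U|$. Suppose that for all $u\in U\setminus B$ and $z\in Z_u$, the partners of $u$ have an ordering $v_1,\dots,v_D$ such that
\begin{equation}\label{eq:support}
z_i\in\sym(Z_{v_i})\qquad\text{whenever }v_i\in U\setminus B.
\end{equation}
Then there are non-random sets $\Lambda_u\subseteq\cC$ of size at most $TN$ with $\sum_{u\in U}\Pr(Z_u\not\subseteq\Lambda_u)\le\zeta|U|/4$.
\end{Lemma}

The bound $TN$ does not depend on the symbol length $m$. We can therefore ask each node to record far more information than $\Lambda_u$ can hold.

\subsection{Construction of the Test}\label{sec:test}

Given $d,\tau,\sigma,\rho$, with $\tau\le1$, set
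\[
\Delta=\Big\lceil\frac{4d}{\tau}\Big\rceil,\quad
\mu=\frac\tau4,\quad
\zeta=\frac{\mu}{512},\quad
\beta=\frac{\zeta^3}{40},\quad
T=\Big\lceil\frac{4\rho}{\mu\beta}\Big\rceil,\quad
\eta=\frac{\beta^2}{400T}.
\]
Let $H'$ be $H$ without the edges at nodes of degree greater than $\Delta$. There are at most $\tau n/2$ such nodes, so $\tw(H')\ge2\mu n$. Let $P$ be the lazy walk on $H'$, and take $L_0$ from Lemma~\ref{lem:mix}.

For each \emph{scale} $L\in\{1,\dots,L_0\}$, make the following choices in order.
\begin{enumerate}
\item Put $Q=P^L$ and $D=2(2\Delta)^L$, and take $N$ from Lemma~\ref{lem:rigid}.
\item Choose an integer $R$ with $TND/\sqrt{2\sigma R}\le1/16$. The \emph{datum} of node $u$ is
\[
\theta_u=\sum_v(2\Delta P)^R(u,v)\,b_v\in\{0,1,\dots,(2\Delta)^R\}.
\]
\item Choose a power of two $m>(2\Delta)^R$ and a $(\zeta,D^2TN)$-recoverable code $\cC_L$ as in Lemma~\ref{lem:code}.
\item Encode the possible data by Hadamard words $\mathrm{enc}(\theta)\in\F_2^m$, which are at pairwise Hamming distance $m/2$. A word $z\in\cC_L$ \emph{names} $\theta$ if some symbol of $z$ is at distance less than $m/4$ from $\mathrm{enc}(\theta)$. Each word names at most $D$ values.
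\end{enumerate}

The channels are indexed by $\cC_1\times\dots\times\cC_{L_0}$. Let $S_u$ be the set of channels kept at $u$. At scale $L$, let $S_u^0$ be its projection to $\cC_L$, and prune for $T$ rounds:
\[
S_u^{j+1}=\big\{z\in S_u^j:\ \text{for some ordering $v_1,\dots,v_D$ of the partners of $u$, }\ z_i\in\sym(S^j_{v_i})\text{ for all }i\big\}.
\]
Node $u$ \emph{passes at scale $L$} if some word of $S_u^T$ names $\theta_u$. Otherwise it \emph{fails}.

\begin{Proposition}[\textbf{Gap of the Test}]\label{prop:gap}
There is $\delta=\delta(d,\tau,\sigma,\rho)>0$ such that the following holds for all $H$ and $b$ as in Theorem~\ref{th:lower}.
\begin{enumerate}
\item[a)] In polynomial time one can find singletons $S_u$ for which, at each scale, at most $\mu n/16$ nodes fail.
\item[b)] There is a scale $L$, depending only on $H$, such that every expert of field size $t\le\delta n$ satisfies
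\[
\Pr\Big(\sum_u|S_u|\le\rho n\ \text{ and fewer than $\mu n/4$ nodes fail at scale }L\Big)\le e^{-\delta n/t}.
\]
\end{enumerate}
\end{Proposition}

\section{Threshold for Erd\H{o}s--R\'enyi Graphs}

We now turn to the background model of~\cite{huang} in the sparse regime. The topology is $\mathbb{G}(n,c/n)$ and the features are $(\deg v,1,\dots,1)$, so all randomness lies in the edges. An expert is \emph{$r$-local} if every node draws an independent seed and applies a common rule to the isomorphism type of its rooted $r$-ball, including features and seeds. The gate remains arbitrary.

\begin{Theorem}[\textbf{Threshold at the Giant Component}]\label{th:er}
Fix $c>0$.
\begin{enumerate}
\item[a)] Let $c\le1$. For every GNN and $\varepsilon>0$ there are constants $k,r$ such that a gate over $k$ $r$-local experts is, for every budget, $\varepsilon$-optimal with probability at least $1-\varepsilon-o(1)$.
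\item[b)] Let $c>1$. For every $\rho$ there are a number of channels and a monotone GNN $f$ such that, with probability $1-o(1)$, some mask of size at most $(c+2)n$ has $f(G')=f(G)=1$. However, whenever $c^r\log(kn)=o(n)$, every gate over $k$ $r$-local experts satisfies
\[
\Pr\big(|G^*|\le\rho n\ \text{ and }\ f(G^*)>0\big)\to0.
\]
\end{enumerate}
\end{Theorem}

Part b) covers polynomially many experts of radius $\log_cn-2\log_c\log n$. To first order, this is the typical distance in the giant component. It also covers $\exp(n^{a/2})$ experts of radius $(1-a)\log_cn$, for any $a\in(0,1)$.

The threshold can be stated without reference to explanations. A \emph{local optimization problem} asks for a coloring of the nodes, from a fixed finite palette, that maximizes the fraction of nodes whose colored ball of a fixed radius satisfies a fixed predicate. A \emph{local algorithm} colors the nodes by an $r$-local rule that does not depend on $n$.

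\begin{Corollary}[\textbf{Local Algorithms}]\label{cor:local}
The following holds if and only if $c>1$. There are a local optimization problem and a constant $a>0$ such that every local algorithm falls short of the optimum on $\mathbb{G}(n,c/n)$ by at least $a$, with probability $1-o(1)$.
\end{Corollary}

\section{Related Work}

The closest work on explanation is~\cite{huang}, whose local and factorized explainers our definitions extend. The recent preprint~\cite{complexity} studies the running time of explanation queries, and shows that they are fixed-parameter tractable in the treewidth for GNNs with bounded aggregation. Our obstruction is of a different kind. It needs no complexity assumption, and the explanations that the experts miss can be computed in polynomial time.

Hatami, Lov\'asz and Szegedy~\cite{hls} showed that local algorithms reproduce all neighborhood statistics on hyperfinite graphs. Theorem~\ref{th:upper} uses the same principle of cutting the graph into pieces. Hutchcroft, Rospuskova and Tamuz~\cite{hrt} proved that such cuts are also necessary for symmetric local coordination. On random graphs, Gamarnik and Sudan~\cite{gs} and Rahman and Vir\'ag~\cite{rv} showed that local algorithms miss the largest independent sets when the degree is large. Their approach extends to low-degree polynomials~\cite{wein} and to quantum circuits of small logarithmic depth~\cite{fgg}. Austin, Bowen and Shriver~\cite{abs} used parity-check codes on regular hypertrees to construct processes that local algorithms cannot approximate. To our knowledge, earlier work gives neither a lower bound for all graphs of linear treewidth nor the threshold $c=1$.

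Our proof borrows several ideas. The test is built on a Tanner code~\cite{tanner}. Gradual revealing of the input is a form of the interpolation in~\cite{gs,wein}. That good codes resist low-locality computation underlies~\cite{gm,lv}, and a product trade-off between advice and probes appears in~\cite{gm}. Linear treewidth is known to force a large expanding subgraph~\cite{bptw}. Lemma~\ref{lem:mix} must also keep the walk of the whole graph inside the set. Lemma~\ref{lem:info} adapts entropy inequalities in the style of~\cite{chv} to sets that have no spectral gap. Lemma~\ref{lem:code} follows the Brascamp--Lieb approach of~\cite{bcdz}, and we derive the inequality it needs by a doubling argument as in~\cite{ln}.

\section{Conclusion}

On bounded-degree graphs, a global gate over experts with sublinear fields can explain every GNN exactly when the treewidth is sublinear. On sparse random graphs this boundary is the birth of the giant component. Beyond it, an explainer that serves all GNNs needs large receptive fields or a gate that transmits many bits.

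Our hard networks are constructed, and their constant dimensions are very large. We make no claim about how often training produces such networks. The lower bound also assumes that fields are chosen before the features are read. We leave open the case of adaptive fields, and the exact field size needed when the treewidth is unbounded but sublinear.

\appendix
\section*{Appendix}
\section{Proofs}

We use the read-$s$ tail bound~\cite{glss}. If $(Y_u)_{u\in U}$ is a read-$s$ family with values in $[0,1]$, then for either sign and all $x>0$,
\begin{equation}\label{eq:tail}
\Pr\Big(\pm\sum_u(Y_u-\E Y_u)\ge x|U|\Big)\le e^{-2x^2|U|/s}.
\end{equation}
In this form it follows from Hoeffding's lemma and Finner's inequality $\E\prod_ue^{\lambda Y_u}\le\prod_u(\E e^{s\lambda Y_u})^{1/s}$~\cite{finner}.

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We prove a statement about partitions, which is used again for Theorem~\ref{th:er}. Let $f$ have depth $\ell\ge1$. The \emph{volume} of a node set is the sum of $1+\deg v$ over it. Given a partition of $V$ into pieces, a node is \emph{exceptional} if its $\ell$-ball is not contained in its piece.

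\medskip\noindent\textbf{Claim.}
\emph{For all $f,d,\varepsilon$ there are $k$ and $\delta>0$ as follows. Suppose that $|E|\le dn$, that every piece has volume at most $\delta n$, and that the exceptional nodes have volume at most $\delta n$. Then a gate over $k$ experts, whose fields are the pieces, is $\varepsilon$-optimal with probability at least $1-\varepsilon$.}

\medskip
Implied constants below depend only on $f$ and $d$. To a mask associate the vector
\[
x(G')=\frac1n\Big(\sum_v\varphi_v(G'),\ |G'|\Big)\in\mathbb{R}^{p+1}.
\]
Deleting all edges between pieces moves $x(G')$ by $O(\delta)$. For masks without such edges, $x(G')=\sum_Kx_K$, where $x_K$ depends only on the features and the mask in piece $K$. Moreover $\|x_K\|=O(\mathrm{vol}(K)/n)$. Let $\mathcal K$ be the convex hull of the vectors of these masks. It lies in a ball of radius $O(1)$.

Let $\mathcal N$ be a finite $\varepsilon'$-net of the unit sphere. For $w\in\mathcal N$, let $x_K(w)$ be the lexicographically first attainable vector that maximizes $\langle w,x_K\rangle$, and put $x(w)=\sum_Kx_K(w)$. The support functions of $\mathcal K$ and of $\mathrm{conv}\{x(w):w\in\mathcal N\}$ agree on $\mathcal N$ and are $O(1)$-Lipschitz. Hence every point of $\mathcal K$ is within $O(\varepsilon')$ of $\sum_w\pi_wx(w)$ for some distribution $\pi$ on $\mathcal N$. We may take $\pi$ from a fixed finite $\varepsilon'$-net in total variation.

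There is one expert for each such $\pi$. In this expert, every piece independently draws $w\sim\pi$ and uses a mask that attains $x_K(w)$. The resulting vector has mean $\sum_w\pi_wx(w)$ and total variance $O(\delta)$. The gate finds an optimal mask $G'$ and selects the corresponding $\pi$. By Chebyshev's inequality, with probability at least $1-\varepsilon$,
\[
\|x(G^*)-x(G')\|=O\big(\varepsilon'+\delta+\sqrt{\delta/\varepsilon}\big).
\]
Since $\psi$ is Lipschitz, small enough $\varepsilon'$ and $\delta$ prove the claim.

Now root a tree decomposition of $H$ of width $\tw(H)$, and fix $s$. While more than $s$ nodes remain, take a deepest bag whose subtree contains more than $s$ remaining nodes. Delete the nodes of the bag, and set aside the other nodes of the subtree. This deletes at most $(\tw(H)+1)n/s$ nodes and leaves components of size at most $s$. Use these components and the deleted singletons as pieces.

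Every exceptional node is within distance $\ell$ of a deleted node. So the exceptional volume is at most $\delta n$ for $s=(\Delta+1)^{\ell+1}(\tw(H)+1)/\delta$. With $C=(\Delta+1)^{\ell+2}/\delta^2$ and $\delta\le1$, we have $s\le t$, and $t\le n$ makes the volume of each piece at most $\delta n$. The claim applies. \qed

\subsection{Proof of Lemma~\ref{lem:mix}}

For a partition $\mathcal P$ of $V$, let $\mathrm{cut}(\mathcal P)$ be the number of edges between parts, and put
\[
\Phi_\kappa(\mathcal P)=\sum_{U\in\mathcal P}\frac{|U|^2}{n^2}+\kappa\,\frac{\mathrm{cut}(\mathcal P)}n,
\qquad
\Phi^*(\kappa)=\min_{\mathcal P}\Phi_\kappa(\mathcal P).
\]
The function $\Phi^*$ is nondecreasing, with values in $[0,1]$. Let $\kappa_0$ be a large integer and let $\kappa_{j+1}=\kappa_j^4$. For some $j<\kappa_0$, the number $\kappa=\kappa_j$ satisfies $\Phi^*(\kappa^4)\le\Phi^*(\kappa)+1/\kappa_0$. Put $L=\kappa^3$, which is bounded in terms of $\kappa_0$.

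Let $\mathcal P$ minimize $\Phi_{\kappa^4}$, and let $U$ be its largest part. Then $\mathrm{cut}(\mathcal P)\le n/\kappa^4$. Deleting one endpoint of each cut edge shows that the treewidth is at most $\mathrm{cut}(\mathcal P)+|U|$. Thus $|U|\ge\mu n$ once $\kappa_0^{-4}\le\mu$.

We also have $\Phi_\kappa(\mathcal P)\le\Phi^*(\kappa)+1/\kappa_0$. Splitting $U$ therefore cannot lower $\Phi_\kappa$ by more than $1/\kappa_0$. Writing $e(\cdot,\cdot)$ for the number of edges between two sets, we get
\begin{equation}\label{eq:split}
2|A'|\,|U\setminus A'|\le\frac{n^2}{\kappa_0}+\kappa n\,e(A',U\setminus A')\qquad\text{for all }A'\subseteq U.
\end{equation}

Fix $A\subseteq U$ and let $g=P^L\one_A$, which takes values in $[0,1]$. Since $x^{2L}(1-x)\le1/(2L)$ on $[0,1]$,
\[
\sum_{uv\in E}(g_u-g_v)^2=2\Delta\langle g,g-Pg\rangle\le\frac{\Delta n}{L}.
\]
By Cauchy--Schwarz, $\sum_{uv\in E}|g_u-g_v|\le\Delta n/\sqrt L$. Apply \eqref{eq:split} to $A'=\{u\in U:g_u>x\}$ and integrate over $x\in[0,1]$:
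\[
\sum_{u,v\in U}|g_u-g_v|\le\frac{n^2}{\kappa_0}+\frac{\Delta n^2}{\sqrt\kappa}\le\frac{2\Delta n^2}{\sqrt{\kappa_0}}.
\]
If $\bar g$ is the mean of $g$ on $U$, the mean of $|g-\bar g|$ on $U$ is therefore at most $2\Delta/(\mu^2\sqrt{\kappa_0})$.

Finally, start one walker at every node. In each step, the expected number of walkers that leave $U$ is at most $\mathrm{cut}(\mathcal P)$. Hence
\[
0\le|A|-\bar g|U|=\sum_{a\in A}P^L(a,V\setminus U)\le L\,\mathrm{cut}(\mathcal P)\le n/\kappa_0.
\]
The left side of \eqref{eq:mix} is thus at most $2\Delta/(\mu^2\sqrt{\kappa_0})+1/(\mu\kappa_0)$. This is at most $\eta$ for large $\kappa_0$. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

\emph{An entropy inequality.} Let $A_i$, $i\in J$, be linear maps on a finite-dimensional $\F_2$-space. Suppose that $\sum_i\dim A_iW\ge a\dim W$ for every subspace $W$. We claim that every random vector $X$ in this space satisfies
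\begin{equation}\label{eq:bl}
\Psi(X):=\sum_{i\in J}\Ent(A_iX)-a\,\Ent(X)\ge0.
\end{equation}
By compactness, $\Psi$ has a minimizer $X$ of largest entropy. Let $X'$ be an independent copy and let $S=X+X'$. Then
\[
2\Ent(X)=\Ent(S)+\Ent(X\mid S),\qquad
2\Ent(A_iX)\ge\Ent(A_iS)+\Ent(A_iX\mid S).
\]
Hence $2\Psi(X)\ge\Psi(S)+\E_s\Psi(X\mid S=s)\ge\Psi(S)+\Psi(X)$, so $S$ is also a minimizer. It follows that $\Ent(S)\le\Ent(X)=\Ent(S\mid X')$, so $S$ is independent of $X'$. The law of $X$ is then invariant under all differences of points in its support. Thus $X$ is uniform on a coset of a subspace $W$, and $\Psi(X)=\sum_i\dim A_iW-a\dim W\ge0$.

\emph{The code.} Let $m'=\lceil(1-4\zeta)Dm\rceil$, and let $w_0>K^{1/\zeta}$ be an integer. Choose independent uniform linear maps $A_1,\dots,A_D:\F_2^{m'}\to\F_2^m$. For a subspace $W$ of dimension $w$,
\[
\Pr\big(\dim(W\cap\ker A_i)\ge j\big)\le2^{-(m-w)j}.
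\]
The probability that some $W$ of dimension $w\in[1,w_0]$ has $\sum_i\dim(W\cap\ker A_i)>(1-2\zeta)Dw$ is therefore at most
\[
\sum_{w=1}^{w_0}2^{m'w}\,(w+1)^D\,2^{-(m-w)(1-2\zeta)Dw},
\]
which tends to zero as $m\to\infty$. Fix maps with $\sum_i\dim A_iW\ge2\zeta D\dim W$ whenever $\dim W\le w_0$. The map $x\mapsto(A_ix)_i$ is then injective, and its image $\cC$ has codimension at most $4\zeta Dm$.

\emph{Recovery.} Let $|\Gamma|\le K$, and let $J$ omit at most $\zeta D$ indices. Then $\sum_{i\in J}\dim A_iW\ge\zeta D\dim W$ whenever $\dim W\le w_0$. Let $\mathcal E$ be any nonempty set of at most $w_0$ vectors $x$ with $A_ix\in\Gamma$ for all $i\in J$. Apply \eqref{eq:bl} in the span of $\mathcal E$, with $X$ uniform on $\mathcal E$. This gives $\zeta D\log|\mathcal E|\le D\log|\Gamma|$, so $|\mathcal E|\le|\Gamma|^{1/\zeta}<w_0$. Hence there are at most $|\Gamma|^{1/\zeta}$ such vectors in total. Summing over the at most $2^D$ sets $J$ finishes the proof. \qed

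\subsection{Proof of Lemma~\ref{lem:info}}

Assume $h>0$. Let $X_1,X_2,\dots$ be the independent bits, and put $a_i(u)=I(Y_u;X_i\mid X_{<i})$. Then $\sum_ia_i(u)=\Ent(Y_u)$, and $a_i(u)=0$ unless $Y_u$ reads $X_i$. The chain rule gives $\Ent(Y_u,Y_v)\ge\sum_i\max\{a_i(u),a_i(v)\}$, so
\[
I(Y_u;Y_v)\le m_{uv}:=\sum_i\min\{a_i(u),a_i(v)\}.
\]

Take independent exponential variables $\xi_i$ of mean $h$, and let $A=\{u\in U:\xi_i\ge a_i(u)\text{ for all }i\}$. Then $p_u:=\Pr(u\in A)=e^{-\Ent(Y_u)/h}\ge1/e$ and $\Pr(u,v\in A)=p_up_ve^{m_{uv}/h}$. Using $e^x-1\ge x\ge1-e^{-x}$, we obtain
\[
\frac{m_{uv}}{e^2h}\le\Cov\big(\one_A(u),\one_A(v)\big)\le\frac{m_{uv}}h.
\]
For each $u$ we have $\sum_vm_{uv}\le\eta|U|\sum_ia_i(u)\le\eta|U|h$. Hence $\Var|A|\le\eta|U|^2$.

Let $A'$ be an independent copy of $A$. Applying \eqref{eq:mix} twice gives
\[
\sum_{u,v\in U}Q(u,v)\frac{m_{uv}}{e^2h}
\le\E\langle\one_A,Q\one_A\rangle-\E\langle\one_{A'},Q\one_A\rangle
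\le\frac{\Var|A|}{|U|}+2\eta|U|\le3\eta|U|.
\]
Since $3e^2<23$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

Choose an integer $N\ge2$ so large that
\begin{equation}\label{eq:N}
1+2^D(D^2TN)^{1/\zeta}\le N^{2/\zeta},\quad
TD\le N^{\zeta/4},\quad
\frac4{\zeta\log N}\le\frac\beta2,\quad
\frac{2^D(TD)^{1/\zeta}}{\sqrt N}\le\beta.
\end{equation}
Reveal the independent bits one at a time. At a given stage, let $\mathcal W$ denote the revealed bits, and define
\[
\Lambda_u=\{z:\Pr(z\in Z_u\mid\mathcal W)\ge1/N\},\qquad
A=\{u\in U:Z_u\not\subseteq\Lambda_u\},\qquad
q=\frac{\E|A|}{|U|}.
\]
Always $|\Lambda_u|\le TN$. The set $\Lambda_u$ depends only on the revealed bits that $Z_u$ reads. Revealing one more bit therefore changes $q$ by at most $\eta<\zeta/4$. When all bits are revealed, $q=0$. We prove that at every stage
\begin{equation}\label{eq:boot}
q\le\zeta/2\quad\Longrightarrow\quad q\le\zeta/4.
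\end{equation}
Backward induction then gives $q\le\zeta/4$ when nothing is revealed, which is the lemma.

Assume $q\le\zeta/2$. Below, a bar denotes the average over $u\in U$ and over all the randomness. Since $Q$ is doubly stochastic, $\overline{Q(u,A')}\le\E|A'|/|U|$ for every random set $A'\subseteq U$. By \eqref{eq:mix}, $\overline{Q(u,V\setminus U)}\le\eta$.

\medskip\noindent\textbf{Step 1: almost every list lies in a set of size polynomial in $N$.}
The indicators $\one_A(u)$ form a read-$\eta|U|$ family. Integrating \eqref{eq:tail} gives $\E\big||A|/|U|-q\big|\le2\sqrt\eta$. Put $\phi_u=Q(u,A\cup B\cup(V\setminus U))$. By \eqref{eq:mix},
\[
\overline{(\phi_u-q)_+}\le(\eta+2\sqrt\eta)+\beta+\eta\le2\beta.
\]
Call $u\in U$ \emph{good} if $u\notin B$ and $\phi_u\le\zeta$. By Markov's inequality, the expected fraction of nodes of $U$ that are not good is at most $\beta+4\beta/\zeta\le5\beta/\zeta$.

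Let $\Lambda'_u=\Rec\big(\bigcup_v\sym(\Lambda_v)\big)$, where $v$ ranges over the partners of $u$ in $U$. This set is determined by $\mathcal W$, and the union has at most $D^2TN$ symbols. If $u$ is good, then \eqref{eq:support} gives $Z_u\subseteq\Lambda'_u$.

Define $Y_u=Z_u\cap\Lambda'_u$, so that $Y_u=Z_u$ for good $u$. Given any value of $\mathcal W$, the $Y_u$ form a read-$\eta|U|$ family, and $Y_u$ takes at most $(1+|\Lambda'_u|)^T$ values. By \eqref{eq:N}, its entropy is at most $h=(2T/\zeta)\log N$.

\medskip\noindent\textbf{Step 2: symbols shared with partners are predictable.}
Condition on a value of $\mathcal W$. Let $\Gamma_u$ be the set of symbols that belong to $\sym(Y_u)$ with probability at least $N^{-\zeta/2}$. Then $|\Gamma_u|\le TDN^{\zeta/2}$. For $u,v\in U$, let $\mathcal E_{uv}$ be the event
\[
\sym(Y_u)\cap\sym(Y_v)\not\subseteq\Gamma_u.
\]
Under the product of the laws of $Y_u$ and $Y_v$, this event has probability at most $TDN^{-\zeta/2}\le N^{-\zeta/4}$. Data processing for relative entropy therefore gives
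\[
I(Y_u;Y_v)\ge\Pr(\mathcal E_{uv})\,\frac\zeta4\log N-1.
\]
By Lemma~\ref{lem:info},
\begin{equation}\label{eq:shared}
\frac1{|U|}\sum_{u,v\in U}Q(u,v)\Pr(\mathcal E_{uv})
\le\frac{4(23\eta h+1)}{\zeta\log N}
=\frac{184\,\eta T}{\zeta^2}+\frac4{\zeta\log N}\le\beta.
\end{equation}
The same bound holds after averaging over $\mathcal W$.

\medskip\noindent\textbf{Step 3: almost every list lies in a set much smaller than $N$.}
Call a partner $v$ of $u$ \emph{useful} if $v\in U$, $v$ is good, and $\mathcal E_{uv}$ does not occur. By Step 1 and \eqref{eq:shared}, the average fraction of partners that are not useful is at most $\eta+5\beta/\zeta+\beta$.

Suppose that $u$ is good and all but at most $\zeta D$ of its partners are useful. For $z\in Z_u$, take the ordering in \eqref{eq:support}. If $v_i$ is useful, then $z_i\in\sym(Y_u)\cap\sym(Y_{v_i})\subseteq\Gamma_u$. Thus $Z_u\subseteq\Rec(\Gamma_u)$. By Markov's inequality, the expected fraction of $u\in U$ with $Z_u\not\subseteq\Rec(\Gamma_u)$ is at most
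\[
\frac{5\beta}\zeta+\frac{\eta+5\beta/\zeta+\beta}\zeta\le\frac{7\beta}{\zeta^2}.
\]
Given $\mathcal W$, a word outside $\Lambda_u$ belongs to $Z_u$ with probability less than $1/N$. So by \eqref{eq:N},
\[
\Pr\big(Z_u\subseteq\Rec(\Gamma_u),\ Z_u\not\subseteq\Lambda_u\mid\mathcal W\big)
\le\frac{|\Rec(\Gamma_u)|}N\le\frac{2^D(TD)^{1/\zeta}\sqrt N}{N}\le\beta.
\]
Altogether $q\le8\beta/\zeta^2=\zeta/5$, which proves \eqref{eq:boot}. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

\textbf{Part a).}
Fix a scale $L$. For each ordered pair $(u,v)$, create $(2\Delta P)^L(u,v)$ arcs from $u$ to $v$. Each arc carries a variable in $\F_2^m$. Every node $u$ has $D/2$ outgoing and $D/2$ incoming arcs, with a loop counted once in each role. Their other endpoints are exactly the partners of $u$. List their variables in any order to form a word $z_u$.

The conditions $z_u\in\cC_L$ amount to at most $4\zeta Dmn$ homogeneous linear equations over $\F_2$. Start from the assignment that gives every arc leaving $u$ the value $\mathrm{enc}(\theta_u)$. By Gaussian elimination, we can reach a solution by changing only bits indexed by a basis of the column space of the system. This changes at most $4\zeta Dmn$ bits.

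If the resulting $z_u$ does not name $\theta_u$, then at least $(D/2)(m/4)$ bits were changed on the arcs leaving $u$. This happens for at most $32\zeta n=\mu n/16$ nodes. The lists $\{z_u\}$ survive pruning, because the value of each arc occurs in the words of both its endpoints. Let $S_u$ consist of the single tuple formed by the words $z_u$ of all scales.

\medskip\noindent\textbf{Part b).}
Take $L$ and $U$ from Lemma~\ref{lem:mix} applied to $H'$, so that $|U|\ge\mu n$. Distances below are measured in $H'$. Call the event in the statement \emph{success}.

\emph{Reduction to a read-$s$ family.} Put $K=16(\Delta+1)^R/\mu$. A bit is \emph{heavy} if its node lies in more than $Kt$ fields. At most $n/K$ bits are heavy. Condition on these bits and on the seed. Each remaining bit affects at most $Kt$ of the sets $S_v$. It therefore affects at most
\[
s=Kt(\Delta+1)^{TL}+(\Delta+1)^R=O(t)
\]
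of the tuples $(S_u,S_u^0,\dots,S_u^T,\theta_u)$. Since $1\le t\le\delta n$, a small enough $\delta$ ensures that $s\le\eta|U|$ and $R\le|U|/4$.

\emph{Most data are unpredictable.} Fewer than $|U|/4$ nodes of $U$ lie in components with fewer than $R$ nodes. Otherwise some union of such components meets $U$ in a set $A$ with $|U|/4\le|A|\le|U|/2$. Then $Q(u,A)=0$ on $U\setminus A$, which contradicts \eqref{eq:mix} because $\eta<1/8$. In addition, at most $(\Delta+1)^Rn/K\le|U|/16$ nodes are within distance $R$ of a heavy bit. Call the nodes of $U$ outside these two classes \emph{free}.

For a free node $u$, the datum $\theta_u$ is a combination of at least $R$ unconditioned bits with positive weights. Each bit can be generated by using a fair coin with probability $2\sigma$, and a suitably biased coin otherwise. Given that $J$ fair coins are used, the Littlewood--Offord inequality~\cite{erdos} bounds every atom of $\theta_u$ by $\binom J{\lfloor J/2\rfloor}2^{-J}\le(J+1)^{-1/2}$. Since $\E[1/(J+1)]\le1/(2\sigma R)$, we obtain
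\begin{equation}\label{eq:atom}
\max_\theta\Pr(\theta_u=\theta)\le\frac1{\sqrt{2\sigma R}}\le\frac1{16\,TND}.
\end{equation}

\emph{Two cases.} For $0\le j<T$, define
\[
B_j=\{u\in U:|S_u|>T\text{ or }S_u^j\ne S_u^{j+1}\},\qquad
Y_u=\frac1T\sum_{j<T}\one_{B_j}(u).
\]
The list at $u$ shrinks at most $|S_u|$ times. Success therefore implies $\sum_{u\in U}Y_u\le2\rho n/T\le\beta|U|/2$. It also implies that at least $3|U|/4$ nodes of $U$ pass.

If $\sum_u\E Y_u>\beta|U|$, then \eqref{eq:tail} bounds the probability of success by $\exp(-\beta^2|U|/(2s))$.

Otherwise some $j$ has $\E|B_j|\le\beta|U|$. Put $B=B_j$. Let $Z_u=S_u^j$ if $|S_u|\le T$, and let $Z_u=\emptyset$ otherwise. For $u\in U\setminus B$ we have $Z_u=S_u^j=S_u^{j+1}$, so \eqref{eq:support} holds. Lemma~\ref{lem:rigid} supplies non-random sets $\Lambda_u$, and the words of $\Lambda_u$ name at most $TND$ values in total. If $u$ passes, then $u\in B$, or $Z_u\not\subseteq\Lambda_u$, or $\theta_u$ is one of these values. By \eqref{eq:atom} and the count of free nodes, the expected fraction of $U$ that passes is at most
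\[
\beta+\frac\zeta4+\frac5{16}+\frac1{16}\le\frac12.
\]
Now \eqref{eq:tail} bounds the probability of success by $\exp(-|U|/(8s))$.

In both cases the bound is at most $e^{-\delta n/t}$ for small $\delta$. There are finitely many scales, so $\delta$ does not depend on $H$. Averaging over the heavy bits and the seed completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:lower} and Corollary~\ref{cor:dich}}

When only channels are masked, the tests at all scales can be run by message passing in a constant number $\ell$ of rounds. The degree entries identify $H'$. The datum takes $R$ rounds. The multiset of the partners' lists takes $L$ rounds, and pruning depends only on this multiset.

For general masks, call a node \emph{intact} if its degree and bit entries are visible and its degree in the masked graph equals its degree entry. The embedding of $u$ has one coordinate per scale. This coordinate is $1$ if all nodes within distance $\ell$ of $u$ are intact and $u$ passes at that scale, and it is $0$ otherwise. If those nodes are intact, then the test at $u$ runs exactly as it would with only channels masked. Hiding other items can therefore only turn ones into zeros. Pruning is monotone in the lists, so the embeddings are monotone in the mask.

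Let $x$ be the smallest coordinate of the mean embedding. Put $f=1$ for $x\ge1-\mu/8$ and $f=0$ for $x\le1-\mu/6$, and interpolate linearly. Keep all edges, all degree and bit entries, and the singletons of Proposition~\ref{prop:gap}a). This mask has size at most $(d+3)n$ and value $1$. Monotonicity gives $f(G)=1$, which proves a).

If $|G^*|\le\rho n$ and $f(G^*)>0$, then the selected expert realizes the event in Proposition~\ref{prop:gap}b). A union bound over the $k$ experts proves b).

In the corollary, i) implies ii) by Theorem~\ref{th:upper}, and ii) implies iii) directly. If i) fails, then $\tw(H_n)\ge\tau n$ along a subsequence. Apply Theorem~\ref{th:lower} with $\rho=d+4$, and take $\gamma_n=(d+3)n$ and $\varepsilon=1/2$. An $\varepsilon$-optimal mask has size at most $\rho n$ and value at least $1/2$. When $t\log(2k)=o(n)$, it is found with probability at most $ke^{-\delta n/t}\to0$. So iii) fails. \qed

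\subsection{Proof of Theorem~\ref{th:er} and Corollary~\ref{cor:local}}

Let $G_0\sim\mathbb{G}(n,c/n)$. We use the standard law of large numbers for $G_0$. The empirical law of its balls of any fixed radius, with or without seeds, converges to that of the Poisson$(c)$ Galton--Watson tree, and the average degree converges to $c$. In particular, $G_0$ has at most $cn$ edges with probability $1-o(1)$.

\medskip\noindent\textbf{Part a).}
For $c\le1$ the tree is almost surely finite. Take $\delta$ from the claim in Section~\ref{app:upper}. For a large constant $s$, with probability $1-o(1)$, the components with more than $s$ nodes have total volume at most $\delta n$. Split these components into singletons, and use the other components as pieces. The claim applies. Its experts are $(s+1)$-local, since each piece can use its own seeds to draw a direction and to break ties.

\medskip\noindent\textbf{Part b).}
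We extract the noise from the leaves. Let $V_1$ be the set of nodes that have at least two neighbors of degree at least two. Let $V_2$ be the set of nodes of degree one whose neighbor lies in $V_1$. In probability, $|V_1|/n\to y$ and $|V_2|/n\to y'$ for positive constants $y,y'$. Put $H=G_0[V_1]$. For $v\in V_1$, let $b_v$ indicate that $v$ has a neighbor in $V_2$.

Lee, Lee and Oum~\cite{llo} proved that for every $c>1$ there is $\tau>0$ such that $\tw(G_0)\ge\tau n$ with probability $1-o(1)$. The graph $H$ contains the $2$-core of $G_0$, so for large $n$ it satisfies the same bound.

Use the test of Section~\ref{sec:test} on $H$, with parameters $d=2c/y$, the constant $\tau$, budget parameter $2\rho/y$, and any positive $\sigma<\min\{e^{-y'/y},1-e^{-y'/y}\}$. The network first computes $V_1$, the degrees in $H$ and the bits $b_v$, which takes a constant number of extra rounds. It checks intactness from the degree entries, on correspondingly larger balls. Nodes outside $V_1$ get embedding zero, and the readout is applied to $x/y$ in place of $x$. Proposition~\ref{prop:gap}a) gives the required mask with probability $1-o(1)$.

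For the lower bound, condition on $V_1$, $V_2$ and the graph $G_0-V_2$. Every node of $V_1$ already has degree at least two in $G_0-V_2$. Hence every way of attaching the nodes of $V_2$ as leaves to $V_1$ yields the same sets $V_1,V_2$ and the same number of edges. The leaves therefore choose their neighbors independently and uniformly in $V_1$.

An $r$-local expert depends on this choice only through the number of leaves at each node. Replace these numbers by independent Poisson variables of mean $|V_2|/|V_1|$. Conditioned on having sum $|V_2|$, they have the original law, and this condition has probability at least $1/(e\sqrt n)$. So the original probability of any event is at most $e\sqrt n$ times its Poisson probability.

In the Poisson model, the bits $b_v$ are independent, and they are $\sigma$-noisy when $|V_2|/|V_1|$ is close to $y'/y$. Write the number of leaves at $v$ as $b_vN_v$, where $N_v$ is an independent Poisson variable conditioned to be positive. Put all the $N_v$ and all node seeds into the shared seed. The channels kept on $V_1$ are then the output of an expert on $H$, where $F_v$ is the part of $V_1$ within distance $r$ of $v$ in $G_0-V_2$.

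An $r$-ball of $G_0$ has expected size at most $\sum_{j\le r}c^j=O(c^r)$. Choose $\omega_n\to\infty$ so slowly that $t=\omega_nc^r$ still satisfies $t\log(kn)=o(n)$. By Markov's inequality, the fields have average size at most $t$ with probability $1-o(1)$. By Proposition~\ref{prop:gap}b), the probability that some expert keeps at most $\rho n$ channels while fewer than $\mu|V_1|/4$ nodes fail at the scale of $H$ is at most
\[
o(1)+k\,e\sqrt n\,\exp\Big(-\frac{\delta yn}{2t}\Big)=o(1).
\]
Outside this event, and when $|V_1|/n$ is close to $y$, any output of size at most $\rho n$ has $x/y\le1-\mu/6$. Its value is therefore $0$. This proves b).

\medskip\noindent\textbf{The corollary.}
Let $c\le1$. Optimizing each component with at most $s$ nodes is a local algorithm, and its limiting loss tends to zero as $s\to\infty$.

Let $c>1$. Take $\rho=1$ above, and use the channels as colors, so that a coloring is a choice of singleton lists. Some scale $L$ is the scale of $H$ with probability at least $1/(2L_0)$ for infinitely many $n$. Let the predicate be that the node lies in $V_1$ and passes at scale $L$. With probability $1-o(1)$, the optimum is at least $(1-\mu/16)y-o(1)$. The value of a fixed local algorithm converges in probability to a constant. By the last display, applied along those $n$, this constant is at most $(1-\mu/4)y$. We may take $a=\mu y/8$. \qed

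\end{document}
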